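# Queue feedback and the local stability of the Rate Control Protocol (RCP) on arbitrary networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Routers running the Rate Control Protocol (RCP) adjust their fair rate in response to rate mismatch, with gain $a$, and to queue size, with gain $\beta$. Whether the second signal should be kept has mostly been argued on a single link. We settle the question, as regards local stability, for the max-min fluid model on arbitrary networks, in which a flow may have several bottlenecks. With equal round-trip times, the fair allocation is locally stable on every network if and only if $\beta=0$ and $a\le 1/e$. For any other finite mix of round-trip times common to the links, $1/e$ is replaced by the largest gain at which the single-link characteristic equation has a real root. This holds whether or not queues are constrained to be non-negative. In particular, every $\beta>0$ admits a network on which arbitrarily small disturbances grow to a fixed size. With unconstrained queues, two links in tandem carrying rate-limited cross traffic suffice, and the mechanism is a $2:1$ resonance. The other counterexamples are very large networks. All of them depend on the gains and use tied bottlenecks.

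## 1. Introduction

A server that reports its congestion to its customers closes a feedback loop, and that loop contains a delay. Gains for such loops are normally chosen by linearizing and locating the characteristic roots. This presumes that the equations are smooth at the equilibrium. Smoothness fails when a queue rests at zero, or when a customer obeys the more restrictive of two servers that happen to agree. The first-order model is then positively homogeneous but not linear. This paper examines the consequences for Internet congestion control.

In the Rate Control Protocol (RCP) [7], each link advertises a rate, and each flow sends at the smallest rate advertised on its route. A link updates its rate using both the rate mismatch and the queue size. Simulations in [10] cast doubt on the value of the queue term.

Abuthahir, Malangadan and Raina [1] studied this design question for one link, a common round-trip time (RTT) and an unconstrained queue. They found the stability region in the gains $(a,\beta)$ and showed that queue feedback can make the Hopf bifurcation sub-critical. For $\beta=0$, they obtained stability when $a<\pi/2$ and non-oscillatory convergence when $a\le1/e$. They recommended $\beta=0$ and $a=1/e$. Further single-link evidence appears in [2, 12], and the non-negative queue is treated in [4]. These results leave many pairs $(a,\beta)$ with $\beta>0$ that are stable on a single link.

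Less is known for networks. For a small-buffer model, Voice and Raina [13] proved global convergence without delays. They also proved local stability with delays, provided that each route has exactly one bottleneck, and asked whether this proviso can be dropped. The delay analysis of max-min protocols in [14] likewise fixes the assignment of bottlenecks. Jain and Loguinov [9] reported that RCP can be unstable in certain topologies, and proposed a variant without queue feedback.

We determine exactly which gains are locally stable on all networks. For equal RTTs, the answer is
$$\beta=0\quad\text{and}\quad a\le 1/e .$$
Thus the two recommendations of [1] mark the exact boundary of network stability. The result extends to heterogeneous RTTs and covers both queue models. For $\beta=0$ it answers the question of [13] in the negative, even with equal RTTs, since the condition given there allows every $a<1$.

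The proof of stability combines the level-by-level induction of [13] with the classical positivity of non-oscillatory delay equations [8]. There are two mechanisms for instability. The first is a resonance between two links, reminiscent of Cherry's example in Hamiltonian mechanics [6]. The second combines the small undershoots of many links into a disturbance larger than the one that caused them. Networks engineered to oscillate were constructed for a different, TCP-like, model in [3].

Section 2 gives the model and the main theorem. Section 3 collects facts on non-oscillatory delay equations. Section 4 proves stability and Section 5 constructs the unstable networks. Section 6 concludes.

## 2. RCP Model

A network has finitely many links $l$, with capacities $C_l$, and finitely many flows $r$. We write $l\in r$ if flow $r$ uses link $l$, and assume that every link is used. The delays from the source to the link and back are $T_{rl}$ and $T_{lr}$, with $T_{rl}+T_{lr}=T_r>0$. The fluid model [1, 13] is
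$$x_r(t)=\min_{l\in r}R_l(t-T_{lr}),\qquad y_l(t)=\sum_{r\ni l}x_r(t-T_{rl}),\tag{1}$$
$$R_l'(t)=\frac{R_l(t)}{C_l\overline T_l}\Big(a\big(C_l-y_l(t)\big)-\beta\frac{q_l(t)}{\overline T_l}\Big),\qquad a>0,\ \beta\ge0.\tag{2}$$
Write $z^\pm=\max(\pm z,0)$. The *unconstrained* queue obeys
$$q_l'=y_l-C_l.\tag{3}$$
This is the law analyzed in [1]. It also describes small deviations of a queue from a positive target. The *non-negative* queue obeys
$$q_l'=y_l-C_l\ \text{ if } q_l>0,\qquad q_l'=(y_l-C_l)^+\ \text{ if } q_l=0.\tag{4}$$

Let $x^*$ be the max-min fair allocation, and put $R_l^*=\max_{r\ni l}x_r^*$. A link is *saturated* if $\sum_{r\ni l}x_r^*=C_l$. Every flow $r$ has at least one *bottleneck*, that is, a saturated link $l\in r$ with $R_l^*=x_r^*$ [5].

The advertised rates need not have an isolated equilibrium [13], so we define stability through the flow rates. A *$\delta$-perturbation* is a continuous initial condition such that

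- $R_l\ge e^{-\delta}R_l^*$ and $|q_l|\le\delta$ at all links;
- $R_l\le e^{\delta}R_l^*$ at saturated links.

The network is *stable* if for each $\epsilon>0$ there is $\delta>0$ such that every $\delta$-perturbation gives $|x_r(t)-x_r^*|\le\epsilon$ for all $r$ and $t\ge0$. Otherwise it is *unstable*. It is *asymptotically stable* if it is stable and $x(t)\to x^*$ whenever $\delta$ is small.

The *profile* $\mu_l$ of a link is the distribution of $T_r$ over its flows, weighted by $x_r^*$. The constant $\overline T_l$ is its mean. For a profile $\mu$ with mean $\overline T$, define
$$\kappa^*(\mu)=\max_{\gamma>0}\frac{\gamma}{\int e^{\gamma s}\,d\mu(s)},\qquad a^*(\mu)=\overline T\,\kappa^*(\mu).\tag{5}$$
The single-link characteristic equation $\lambda+(a/\overline T)\int e^{-\lambda s}d\mu(s)=0$ has a real root exactly when $a\le a^*(\mu)$. For equal RTTs, $a^*=1/e$.

**Theorem 1.** *Let $\mu$ be a finitely supported probability distribution on $(0,\infty)$ with rational weights. Under either queue law, every network whose links all have profile $\mu$ is stable if and only if*
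$$\beta=0\quad\text{and}\quad a\le a^*(\mu).$$
*In that case every such network is asymptotically stable.*

Theorem 1 is the union of Theorems 2–5 below.

**Conventions.** When $\mu$ is fixed, we choose the unit of time so that its support lies in $[1,T]$. We write $(\mu*f)(t)=\int f(t-s)\,d\mu(s)$ and $\|f\|_t=\sup_{[t-T,t]}|f|$. The positive constants $K$ and $k$ may change from line to line. Under either queue law, the difference between two queues is at most their initial difference plus the integral of the absolute difference of their inputs. Gronwall's inequality therefore applies as usual.

## 3. Condition for non-oscillatory convergence

We begin with the scalar equation
$$y'=-\mu*(cy)+f,\qquad t\ge t_0,\tag{6}$$
where $c(t)\ge0$ is measurable. Let $X(\cdot,s)$ be the solution with $f=0$ that vanishes before time $s$ and equals $1$ at $s$. Variation of constants gives
$$y(t)=X(t,t_0)y(t_0)+\int_{t_0}^tX(t,s)\big(f(s)-h(s)\big)\,ds,\qquad h=\mu*\big(cy\,\mathbf 1_{(-\infty,t_0)}\big).\tag{7}$$
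The history term $h$ vanishes after $t_0+T$. Let $\gamma$ attain the maximum in (5).

**Lemma 1.**

*(a) Suppose $c\le\kappa^*$. For $t\ge s$ we have $0<X(t,s)\le1$, with $X(t,s)=1$ if $t\le s+1$, and $e^{\gamma t}X(t,s)$ is non-decreasing in $t$. If also $c\ge c_0$, then $X(t,s)\le e^{-c_0(t-s-T)}$.*

*(b) Suppose $c\le\frac32\kappa^*$. Then $|y(t)|\le K\big(\|y\|_{t_0}+\int_{t_0}^t|f|\big)$. If also $c\ge c_0>0$, then $|y(t)|\le K\big(e^{-k(t-t_0)}\|y\|_{t_0}+\sup|f|\big)$, with constants depending on $c_0$.*

*Proof.* (a) Put $Y(t)=e^{\gamma t}X(t,s)$. Suppose $Y$ is non-decreasing up to time $t_1$, as it is for $t_1=s$. Since $\kappa^*\int e^{\gamma r}d\mu(r)=\gamma$, we have $Y'\ge\gamma\,(Y-Y(t_1))$ on $[t_1,t_1+1]$. So $Y$ is non-decreasing there too, and by induction everywhere. Thus $X$ is positive, and hence non-increasing, for $t\ge s$. For $t\ge s+T$ this gives $\partial_tX\le-c_0X$.

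(b) Apply (7) with coefficient $\frac23c$, moving the remaining third into the forcing. Apart from a history term, this subtracts
$$(\mathcal Ky)(t)=\int_{t_0}^tX(t,s)\,\mu*\big(\tfrac13cy\,\mathbf 1_{[t_0,\infty)}\big)(s)\,ds .$$
The operator $\mathcal K$ is positive. Applying (7) to the function $\mathbf 1_{[t_0,\infty)}$ gives $\mathcal K1=\frac12(1-X(t,t_0))$. So $\mathcal K$ has norm at most $\frac12$ in the supremum norm, which proves the first bound.

If $c\ge c_0$, then $X$ decays exponentially. For small $k$, the norm of $\mathcal K$ in the supremum norm weighted by $e^{kt}$ is then at most $\frac34$. Treating the history and the forcing separately gives the second bound. ∎

We shall apply the lemma to non-linear equations in two ways. First, we can always write
$$\min(y,v)=cy-d\quad\text{with } 0\le c\le1,\quad 0\le d\le v^-.\tag{8}$$
Second, suppose $\Phi(t,y)$ is non-decreasing and $\frac32\kappa^*$-Lipschitz in $y$. Then the difference of two solutions of $y'=-\mu*\Phi(\cdot,y)$ solves (6), and a change in $\Phi$ enters through $f$.

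## 4. Local stability analysis

In this section the feedback is based on rate mismatch alone, and different links may have different profiles. We assume that $a\le a^*(\mu_l)$ at each saturated link.

Put $z_l=\log(R_l/R_l^*)$ and $\xi_r=\log(x_r/x_r^*)$. At a saturated link,
$$z_l'(t)=-\sum_{r\ni l}c_{lr}\big(e^{\xi_r(t-T_{rl})}-1\big),\qquad c_{lr}=\frac{a\,x_r^*}{C_l\overline T_l}.\tag{9}$$
Fix a small $\epsilon$ and a $\delta$-perturbation with $\delta<\epsilon$. Let $[0,t_1]$ be an interval on which $|\xi_r|\le\epsilon$ and $z_l\ge-\epsilon$ for all $r$ and $l$. Write $|\cdot|_1$ for the norm of $L^1[0,t_1]$, and set
$$E=\delta+\epsilon\sum_r|\xi_r|_1 .$$
The constants below depend on the network, but not on $\epsilon$, $\delta$ or $t_1$.

At an unsaturated link $z_l'\ge k$, so $z_l\ge-\delta$ and $|z_l^-|_1\le K\delta$. For small $\epsilon$, a link with $R_l^*>x_r^*$ cannot push $x_r$ below $x_r^*$. Hence
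$$\xi_r^-(t)\le\sum_{l\in r:\ R_l^*=x_r^*}z_l^-(t-T_{lr}).\tag{10}$$

We go through the values $\ell$ taken by $x^*$ in increasing order, and prove two bounds at each level:

- $|\xi_r|_1\le KE$ for flows with $x_r^*=\ell$;
- $|z_l|\le KE$ for saturated links with $R_l^*=\ell$.

Let $l$ be such a link, and let $S_l$ be the set of its flows with $x_r^*=\ell$. Its other flows belong to lower levels. By (9) and the induction hypothesis,
$$z_l'(t)=-\sum_{r\in S_l}c_{lr}\,\xi_r(t-T_{rl})+f_l(t),\qquad |f_l|_1\le KE.\tag{11}$$
For $r\in S_l$ we have $\xi_r(t-T_{rl})\le z_l(t-T_r)$, whichever link currently controls $r$. Therefore
$$z_l'(t)\ge-\sum_{r\in S_l}c_{lr}\,z_l(t-T_r)+f_l(t).$$
The delay measure here is non-zero and is dominated by $(a/\overline T_l)\mu_l$. By (5), Lemma 1(a) applies to it after normalization. As $X$ is positive, bounded and integrable, (7) gives
$$\sup z_l^-+|z_l^-|_1\le KE.$$

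By (10), $|\xi_r^-|_1\le KE$ for every flow at level $\ell$. Integrating (11) now yields
$$z_l(t)+\sum_{r\in S_l}c_{lr}\int_0^t\xi_r^+(s-T_{rl})\,ds\le KE .$$
Hence $z_l\le KE$, and $|\xi_r^+|_1\le KE$ for $r\in S_l$. The last $T_{rl}$ time units of this norm are covered by $\xi_r\le\sup z_l$. Every flow has a bottleneck, so the induction step is complete.

It follows that $E\le\delta+K\epsilon E$, so $E\le2\delta$ for small $\epsilon$. Then $|\xi_r|\le K\delta$ and $z_l\ge-K\delta$ on $[0,t_1]$. If $K\delta<\epsilon$, continuity allows us to take $t_1=\infty$. Finally, each $\xi_r$ is integrable and eventually Lipschitz, so it tends to zero. We have proved the following.

**Theorem 2.** *If $\beta=0$ and $a\le a^*(\mu_l)$ at every saturated link, then the network is asymptotically stable. No assumption is needed on the topology or on the number of bottlenecks per flow.*

*Discussion*: We always have $\kappa^*(\mu_l)\ge1/(e\max_{r\ni l}T_r)$, and the proof uses $a$ only through $a/\overline T_l$. So if (2) is normalized by the largest RTT at the link instead of the mean, then $\beta=0$ and $a\le1/e$ give stability on every network.

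## 5. Local instability analysis

We now fix $\mu$, $a$ and $\beta$ that violate the condition of Theorem 1, and construct an unstable network.

### 5.1. From homogeneous models to networks

A *bundle* is a set of $N$ flows that use the same links, have RTT distribution $\mu$, and satisfy $T_{rl}=T_{lr}=T_r/2$. Our networks consist of bundles, so every link has profile $\mu$.

The *main* links are saturated and have $R_l^*=1$. Any spare capacity $ND$ on a main link, with $D$ a positive integer, is filled by *cross traffic*. This consists of $2D$ bundles that also use a private access link of capacity $ND$, so their fair rate is $\frac12$. We start each access link at $R=\frac12$ and $q=0$. It stays there while the main links advertise more than $\frac12$, and the cross traffic is then constant.

On main links we put $z=\log R$. We approximate the dynamics by a *homogeneous* system, one in which positive multiples of solutions are solutions. Its state consists of the recent history of $z$, together with the queues if $\beta>0$. States carry the supremum norm.

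Let $\mathcal B$ be a non-empty set of states that is bounded and bounded away from zero. We call $\mathcal B$ *regenerating* if there are $P,\delta_*>0$ such that each solution starting in $\mathcal B$ admits a time $t^\circ\le P$ and a factor $\rho\ge2$ with these properties:

1. The state at time $t^\circ$, divided by $\rho$, lies in $\mathcal B$ together with its $\delta_*$-neighborhood.
2. Some $z_i$ falls to $-\delta_*$ during $[0,t^\circ]$.

The factors $\rho$ are bounded by some $\bar\rho$. The set remains regenerating, with a smaller $\delta_*$, for any homogeneous system whose solutions from $\mathcal B$ are uniformly close enough on $[0,P]$.

**Lemma 2.** *Let $\mathcal B$ be regenerating. Suppose that for all $\phi\in\mathcal B$ and $0<\lambda\le\lambda_0$, the solutions of the network and of the homogeneous system that start at $\lambda\phi$ stay within $\lambda\delta_*/2$ of each other on $[0,P]$. Then the network is unstable.*

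*Proof.* From a state in $\lambda\mathcal B$, the network reaches a state in $\rho\lambda\mathcal B$. Starting with an arbitrarily small $\lambda$ and iterating, it reaches a scale $\lambda\in(\lambda_0/\bar\rho,\lambda_0]$. During the next step some main link has $\log R\le-\lambda_0\delta_*/(2\bar\rho)$. Its flows of fair rate $1$ then deviate by an amount independent of the initial scale. ∎

A large class of homogeneous systems can be approximated by networks. Put $\kappa=a/\overline T$ and $b=\beta/(a\overline T)$. A *circuit* is a system on finitely many nodes of the form
$$z_i'=-u_i-bq_i,\qquad u_i=\mu*F_i(z),\qquad F_i(z)=\sum_{S\ni i}f_{iS}\min_{j\in S}z_j.\tag{12}$$
Here $S$ ranges over sets of nodes, $f_{iS}\ge0$ and $0<\sum_Sf_{iS}<\kappa$. The queue $q_i$ has net input $u_i$.

**Lemma 3.** *If a circuit has a regenerating set, then some network with profile $\mu$ at every link is unstable.*

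*Proof.* Replace each node by $H$ main links, its *copies*, each of capacity $NH^2$. For each pair $(i,S)$ and each $h\le H$, route $\lfloor Hf_{iS}/\kappa\rfloor$ bundles through all copies of $i$ and through the $h$-th copy of each other node in $S$.

These bundles occupy a fraction $f_{iS}/\kappa+O(1/H)$ of each copy of $i$. They occupy a fraction $O(1/H)$ of any copy of another node. For large $H$ there is spare capacity on every copy, and we fill it with cross traffic.

Start all copies of a node in the same state. By uniqueness they remain equal. Put $u=\kappa(y/C-1)$ and rescale the queue by $\kappa/C$. Then (1) and (2) become (12), with an error $O(H^{-1}\|z\|_t+\|z\|_t^2)$ in $u_i(t)$. By Gronwall's inequality, Lemma 2 applies when $H$ is large and $\lambda_0$ is small. ∎

### 5.2. With queue feedback: the unconstrained queue

For the queue law (3) no copies are needed, and we can treat the more general link law
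$$(\log R_l)'=-m_1*(y_l/C_l-1)-m_2*(q_l/C_l).\tag{13}$$
Here $m_1$ and $m_2$ are finite signed measures with bounded support in $[0,\infty)$, and $m_2$ has total mass $b_0>0$. The state now includes the recent history of the queues. RCP with $\beta>0$ is the case of point masses at $0$.

Take two main links. A fraction $\sigma_i$ of link $i$ carries bundles that use only that link, and a fraction $\tilde\sigma_i$ carries bundles that use both. The rest is cross traffic. By choosing the capacities we can obtain any positive rational fractions with $\sigma_i+\tilde\sigma_i<1$.

Measure $q_i$ in units of $C_i$. Up to terms quadratic in $z$, the network obeys
$$z_i'=-m_1*u_i-m_2*q_i,\qquad q_i'=u_i,\qquad u_i=\mu*\big(\sigma_iz_i+\tilde\sigma_i\min(z_1,z_2)\big).\tag{14}$$
By Gronwall's inequality and Lemma 2, it suffices to find a regenerating set for (14).

We use three small parameters, chosen in the order $\omega$, $\nu$, $\varepsilon$, with $\omega$, $\nu$ and $\varepsilon^2/b_0$ rational. Choose the fractions so that $\sigma_iz_i+\tilde\sigma_i\min(z_1,z_2)=\varepsilon^2G_i(z)/b_0$, where
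$$G_1=\Big(1-\frac\nu\omega\Big)z_1+\frac{2\nu}\omega\min(z_1,z_2),\qquad G_2=(4-\nu\omega)z_2+2\nu\omega\min(z_1,z_2).$$

*The limit $\varepsilon\to0$.* Put $p_i=-b_0q_i/\varepsilon$ and use $\varepsilon t$ as the time variable. Then
$$z_i'=(m_2/b_0)*p_i+O(\varepsilon),\qquad p_i'=-\mu*G_i(z).$$
Both kernels have mass one and width $O(\varepsilon)$. On bounded time intervals, and uniformly for bounded initial states, solutions are therefore within $O(\varepsilon)$ of those of $z''=-G(z)$.

With $z_1=U$ and $z_2=\omega Y$, this limit equation reads
$$U''+U=\nu\big(\omega^{-1}|U-\omega Y|-Y\big),\qquad Y''+4Y=\nu\big(|U-\omega Y|-U\big).\tag{15}$$

*The limit $\nu\to0$.* Introduce the amplitudes $A_1=(U-iU')e^{-it}$ and $A_2=(Y-\frac i2Y')e^{-2it}$. They satisfy
$$A_1'=-i(U''+U)e^{-it},\qquad A_2'=-\tfrac i2(Y''+4Y)e^{-2it}.$$
We use first-order averaging [11]. It states that if $f$ is continuous, periodic in $t$ and Lipschitz in $A$, then solutions of $A'=\nu f(t,A)$ stay within $O(\nu)$ of those of the time-averaged equation for times $O(1/\nu)$, uniformly on bounded sets.

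Let $\langle\cdot\rangle$ denote the average over $t$, with $U=\operatorname{Re}(A_1e^{it})$ and $Y=\operatorname{Re}(A_2e^{2it})$. The averages of $|U|e^{-it}$, $Ye^{-it}$ and $Ue^{-2it}$ vanish. In the time variable $\nu t$, the averaged system is thus
$$A_1'=-i\Big\langle\frac{|U-\omega Y|-|U|}{\omega}\,e^{-it}\Big\rangle,\qquad A_2'=-\frac i2\big\langle|U-\omega Y|\,e^{-2it}\big\rangle .$$

*The limit $\omega\to0$.* The difference quotient is bounded by $|Y|$. It equals $-Y\operatorname{sgn}U$ wherever $|U|>\omega|Y|$. So, uniformly on compact subsets of $\{A_1\neq0\}$, the averaged field tends to
$$A_1'=i\langle Y\operatorname{sgn}(U)\,e^{-it}\rangle,\qquad A_2'=-\tfrac i2\langle|U|\,e^{-2it}\rangle .$$
The Fourier coefficients we need are
$$\langle\operatorname{sgn}(\cos t)e^{it}\rangle=\frac2\pi,\qquad \langle\operatorname{sgn}(\cos t)e^{-3it}\rangle=-\frac2{3\pi},\qquad \langle|\cos t|e^{-2it}\rangle=\frac2{3\pi}.$$

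Write $A_1=Ie^{i\psi}$ and $A_2=Iwe^{2i\psi}$, with $I>0$. In the slow time $\nu t/(3\pi)$, we obtain $A_1'/A_1=i(3w-\bar w)$ and $A_2'=-iIe^{2i\psi}$. Hence
$$I'/I=-4\operatorname{Im}w,\qquad w'=-i(1+4w^2).\tag{16}$$
The variable $\zeta=w+i/2$ obeys $\zeta'=-4\zeta-4i\zeta^2$. On the disc $|\zeta|\le\frac14$ we therefore have $|\zeta|'\le-3|\zeta|$ and $I'/I\ge1$.

The quantities $I=|U-iU'|$ and $w=I\,(Y-\frac i2Y')/(U-iU')^2$ depend only on the state of (15). Let
$$\mathcal B=\{\tfrac12\le I\le2,\ |\zeta|\le\tfrac14\}.$$
After two units of slow time, a solution of (16) that starts in $\mathcal B$ has $I\ge e^2/2>2$ and $|\zeta|\le e^{-6}/4$. We take $\rho$ to be the final value of $I$. For small $\omega$, and then small $\nu$, the set $\mathcal B$ is regenerating for (15). Property 2 holds because $U$ falls below $-\frac14$ in its first period.

For (14), we further require the histories of $z$ and $p$ to lie within $1$ of their current values. At the final time they lie within $O(\varepsilon)$ of them. So this set is regenerating for (14) when $\varepsilon$ is small. We conclude:

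**Theorem 3.** *Under the queue law (3), every link law (13) with $b_0>0$ is unstable on some network that has profile $\mu$ and consists of two main links and the access links of their cross traffic. This includes RCP with any $a,\beta>0$.*

*Discussion*: The minimum in (1) contains the term $|z_1-z_2|$, which no linear model captures. When the two links have natural frequencies in the ratio $2:1$, this term feeds energy into both of them. With a small share of controlled traffic, the damping from the rate mismatch is too weak to offset it.

### 5.3. With queue feedback: the non-negative queue

Under the law (4) we use a different mechanism. A link whose flows are throttled elsewhere raises its rate in proportion to the accumulated underload. If it regains control after a time $t$, it undershoots by an amount of order $1/t$. A flow feels the deepest undershoot on its route. So links that regain control at all times between $n^4$ and $n^5$ pass on an underload multiplied by a factor of order $\int dt/t=\log n$.

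Let $b>0$ and $\eta=\frac12\min(\kappa,\kappa^*)$. We first need bounds for a single node.

**Lemma 4.** *Let $0\le\theta\le\eta$. On $[t_0,t_1]$, let $z'=-u-bq$ with $u=\mu*(\theta z+\eta\min(z,v))$, where $q$ is a non-negative queue with net input $u$. Put*
$$Z=\|z\|_{t_0}+q(t_0),\qquad E=z(t_0)^++\|z^-\|_{t_0}+\int_{t_0-T}^{t_1}v^- .$$
*Then, with constants independent of $\theta$ and $v$,*
$$z\le KE,\qquad z^-+q\le K\big(E+Ze^{-k(t-t_0)}\big).$$
*If $v\ge z$ on $[t_0-T,t_1]$, then $|z|+q\le KZe^{-k(t-t_0)}$.*

*Proof.* By (7), (8) and Lemma 1(a), we have $z\le KE$ and
$$z(t)+b\int_{t-1}^tq\le KE\qquad(t\ge t_0+1).\tag{17}$$
Put $\alpha=\theta+\eta$, so that $u\le\alpha\,\mu*z$. Then $q'\le KE$ after $t_0+T$. For $t\ge t_0+2T+1$, it follows that $q\ge q(t)-KE$ on $[t-T-1,t]$. By (17), $q'\le KE-\alpha bq$ at such times whenever $q>0$. At earlier times $q\le K(Z+E)$. This proves the bound on $q$.

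The bound on $z^-$ follows from $z'\ge-\alpha\,\mu*z-bq$ and Lemma 1(a).

If $v\ge z$, we may replace $v$ by $v^+$, so the state stays below $KZ$. Moreover, (7) now has $c=\alpha$, and gives (17) with right side $KZe^{-k(t-t_0)}$. Repeating the argument from the midpoint of $[t_0,t]$ gives the last claim. ∎

*The circuit.* Let $n$ be a large integer, and put $\Delta_1=n^{-20}$ and $\Delta_2=n^{-40}$. Let $J$ be the set of multiples of $\Delta_2$ in $[n^4,n^5]$. From now on, constants do not depend on $n$. All estimates are uniform in $j\in J$ and in the initial state.

There are three stages, arranged in a cycle $\mathrm A\to\mathrm B\to\mathrm C\to\mathrm A$. Each has one node for every $j\in J$. Put $v^{\mathrm A}=\min_jz_j^{\mathrm A}$ and
$$F_j^{\mathrm B}=\theta_jz_j^{\mathrm B}+\eta\min(z_j^{\mathrm B},v^{\mathrm A}),\qquad\theta_j=\frac1{bj^2},$$
and define the other stages cyclically.

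Let $\mathcal B$ consist of the states that, after a cyclic relabeling of the stages, satisfy these conditions:

- In stage A, $|z_j-1|\le n^{-1/2}$ on $[-T,0]$ and $bjq_j\le n^{-1/2}$.
- In stage A, the states of nodes with adjacent indices differ by at most $\Delta_1$.
- Stages B and C have norm at most $\Delta_2$.

To show that $\mathcal B$ is regenerating, we truncate the signal $v^{\mathrm C}$ received by A to $[-\Delta_1,\Delta_1]$. The stages can then be analyzed in order. We shall find that the truncation never acts.

*Stage A.* Let $t_j$ be the first zero of $z_j$. Until then,
$$u_j=\theta_j\,\mu*z_j+O(\Delta_1)\ge-K\Delta_1,$$
so $q_j'=u_j+O(\Delta_1)$. In the time variable $t/j$, the pair $(z_j,bjq_j)$ thus obeys the equations of a harmonic oscillator up to $o(1)$. Hence
$$z_j=\cos(t/j)+o(1),\qquad bjq_j=\sin(t/j)+o(1),\qquad jz_j'=-\sin(t/j)+o(1).$$
It follows that $t_j=(\frac\pi2+o(1))j$ and $\|z_j\|_{t_j}\le K/j$. Also $z_j(t)\ge k(t_j-t)/j$ for $t\le t_j$.

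For adjacent indices $j,j'$, let $D(t)=\sup_{[-T,t]}|z_j-z_{j'}|$. Up to the earlier of the two zeros,
$$D(t)\le Kj^2\Delta_1+\frac Kj\int_0^tD .$$
So $D\le Kj^2\Delta_1$, and $|t_j-t_{j'}|\le Kj^3\Delta_1=o(1)$.

Put $t_-=\min t_j$, $t_+=\max t_j$ and $t^\circ=t_++n^3$. The zeros fill $[t_-,t_+]$ with gaps $o(1)$.

On $[t_j,t_j+1]$, the input $u_j$ still involves only non-negative values of $z_j$. Thus $u_j\ge-K\Delta_1$ there, and
$$z_j(t_j+s)\le-\frac{s}{2j}\qquad(0\le s\le1).\tag{18}$$
Put $E_0=\int_{t_--T}^{t^\circ}(v^{\mathrm C})^-$, which is at most $Kn^{-15}$ by the truncation. Lemma 4, started at $t_j$, gives
$$z_j\le KE_0,\qquad z_j^-+q_j\le K\big(E_0+j^{-1}e^{-k(t-t_j)}\big)\qquad(t\ge t_j).\tag{19}$$
Together, these estimates describe the output of the stage:

- $v^{\mathrm A}\ge kn^{-5}$ up to $t_--\frac14$, and $v^{\mathrm A}\ge0$ up to $t_-$.
- $v^{\mathrm A}\ge-K/t$ on $[t_-,t_+]$, and $v^{\mathrm A}\le-k/t$ on $[t_-+\frac14,t_+]$.
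- $-K(n^{-15}+n^{-5}e^{-k(t-t_+)})\le v^{\mathrm A}\le Kn^{-15}$ on $[t_+,t^\circ]$.

*Stage B.* By Lemma 4, the state is $O(\Delta_2)$ up to $t_-$. Because of the delay it remains so up to $t_-+1$. The last part of the lemma improves this to $K\Delta_2e^{-kt}$ up to $t_--\frac14$.

The lemma also gives $z_j\le K\log n$ throughout. On $[t_-+\frac14,t_+]$ we therefore have
$$F_j\le Kn^{-8}\log n+\eta v^{\mathrm A}\le-k/t .$$
So $u_j\le K\Delta_2$ up to $t_-+T+1$, and $u_j\le-k/t$ from then until $t_+$. Consequently $q_j\le K\Delta_2$ and $z_j\ge-K\Delta_2$ on $[0,t_+]$. Moreover $z_j\ge kn^{-4}$ on $[t_-+T+2,t_+]$.

It follows that $\min(z_j,v^{\mathrm A})=-(v^{\mathrm A})^-+O(\Delta_2)$ up to $t_+$. On $[0,t_+]$ we thus have
$$z_j'=-\theta_j\,\mu*z_j+\eta\,\mu*(v^{\mathrm A})^-+O(\Delta_2).$$
Define
$$\rho=\eta\int_0^{t_+}\mu*(v^{\mathrm A})^-,\qquad\text{so that}\qquad k\log n\le\rho\le K\log n .$$
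Since $\theta_jt_+=O(n^{-3})$, we get $z_j=\rho(1+O(n^{-3}))$ on $[t_+-T,t_+]$. By Gronwall's inequality, adjacent nodes differ by $O(n^5\Delta_2)$.

On $[t_+,t^\circ]$, as long as $z_j\ge1$, we have $\min(z_j,v^{\mathrm A})=v^{\mathrm A}$ and $u_j\le K\rho j^{-2}$. Hence $q_j\le K\rho n^3j^{-2}$, and $z_j$ changes by only $O(\rho n^{-2})$. So these bounds hold up to $t^\circ$. Since $\theta_jn^6=o(1)$, Gronwall's inequality shows that adjacent nodes still differ by $O(n^5\Delta_2)=o(\Delta_1)$.

After division by $\rho$, stage B at time $t^\circ$ therefore meets the conditions imposed on stage A, with room to spare. We have also shown that
$$\int_{-T}^{t^\circ}(v^{\mathrm B})^-\le K\Delta_2,\qquad v^{\mathrm B}\ge kn^{-4}\ \text{ on }[t_-+T+2,\,t^\circ].$$

*Stage C.* By these bounds and Lemma 4, the state of C is $O(\Delta_2)$ throughout. So the truncation never acts. From $t_-+2T+2$ onwards, the last part of the lemma makes this state decay exponentially. Hence $E_0\le K\Delta_2$.

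By (19), stage A is then also $O(\Delta_2)$ at time $t^\circ$. After division by $\rho\ge k\log n$, stages A and C are $o(\Delta_2)$. This proves property 1 for large $n$, with the stages relabeled. Property 2 follows from (18). Lemma 3 now gives the result.

**Theorem 4.** *Under the queue law (4), for all $a,\beta>0$ there is an unstable network with profile $\mu$ at every link.*

### 5.4. Without queue feedback

Finally, let $\beta=0$ and $\kappa>\kappa^*$. The undershoot now comes from the delay. Choose $\alpha$ and $\eta$ with
$$\kappa^*<\alpha<\alpha+\eta<\min(\kappa,\tfrac32\kappa^*).$$

*The shape of an undershoot.* Let $\zeta$ be the solution of
$$\zeta'=-\mu*\big(\alpha\min(\zeta,1)+\eta\min(\zeta,0)\big),\qquad\zeta(t)=1-\alpha t\ \text{ for } t\le0.$$
A linear autonomous equation with finitely many delays has an eventually positive solution only if its characteristic equation has a real root [8, Chapter 2]. If $\zeta$ stayed positive, it would eventually solve $\zeta'=-\alpha\,\mu*\zeta$. This is impossible because $\alpha>\kappa^*$.

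Translate time so that the first zero of $\zeta$ is at $0$. Then $\zeta$ is positive and decreasing on $(-\infty,0)$, and negative on $(0,1]$. It solves (6) with $f=0$ and $c\le\alpha+\eta$, so it is bounded on $[0,\infty)$. Its coefficient $c$ is therefore bounded away from zero there, and $\zeta$ decays exponentially by Lemma 1(b). Put $M=-\min\zeta>0$.

*The circuit.* Keep $J$, $\Delta_1$, $\Delta_2$ and the three stages. Each stage now has two nodes, $z_j$ and $g_j$, for each $j\in J$. The node $g_j$ sets the speed at which $z_j$ descends. Put
$$v^{\mathrm A}=\min_{j\in J}z_j^{\mathrm A},\qquad w^{\mathrm A}=\min_{j\in J,\ j\ge n^5-n^2}z_j^{\mathrm A},\qquad\sigma_j=\frac{\eta n^3\log n}{j}.$$
The equations of stage B, and cyclically those of the other stages, are
$$z_j'=-\mu*\big(\alpha\min(z_j,g_j)+\eta\min(z_j,v^{\mathrm A})\big),\qquad g_j'=-\sigma_j\,\mu*\min(g_j,w^{\mathrm A}).\tag{20}$$

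Let $\mathcal B$ consist of the states that, after a cyclic relabeling, satisfy these conditions on $[-T,0]$:

- For some $\chi\in[\frac12,2]$ and $d\in[0,2n^3]$, and for all $j$,
$$|g_j^{\mathrm A}(t)-\chi/j|\le\Delta_1,\qquad|z_j^{\mathrm A}(t)-1+\alpha\chi(t+d)/j|\le\Delta_1 .$$
- $|z_j^{\mathrm B}|$, $|g_j^{\mathrm B}|$ and $|z_j^{\mathrm C}|$ are at most $\Delta_2$.
- Each $g_j^{\mathrm C}$ takes values in $(0,1]$, and its maximum is at most twice its minimum.

As before, we provisionally truncate the signals $v^{\mathrm C}$ and $w^{\mathrm C}$ to $[-\Delta_1,\Delta_1]$.

*Stage A.* With zero inputs, the pair $g_j=\chi/j$, $z_j=(\chi/j)\zeta(t-t_j)$ is an exact solution. It matches the reference history in $\mathcal B$ when $t_j=j/(\alpha\chi)-d+c_1$, where $c_1$ is a constant depending only on $\zeta$.

Let $t_-$, $t_*$ and $t_+$ be the values of $t_j$ at $j=n^4$, $n^5-n^2$ and $n^5$. Put $t^\circ=t_++n^3$. Applying Lemma 1(b) first to $g_j$ and then to $z_j$ gives, on $[0,t^\circ]$,
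$$g_j=\chi/j+O(n^{-15}),\qquad z_j=(\chi/j)\,\zeta(t-t_j)+O(n^{-10}).\tag{21}$$

The times $t_j$ have gaps $o(1)$, and $\chi/j=(1+o(1))/(\alpha t_j)$. So (21) has these consequences:

- $v^{\mathrm A}>0$ up to $t_--\frac14$, and $v^{\mathrm A}<0$ on $[t_-+\frac14,t_+]$.
- $(v^{\mathrm A})^-\le K/t$ up to $t_+$, and $v^{\mathrm A}=-(1+o(1))M/(\alpha t)$ on $[t_-+K,t_+]$.
- $|v^{\mathrm A}|\le Kn^{-5}e^{-k(t-t_+)}+Kn^{-10}$ on $[t_+,t^\circ]$.

The same statements hold for $w^{\mathrm A}$, with $t_*$ in place of $t_-$.

*Stage B.* Let $\tilde v$ equal $\min(v^{\mathrm A},0)$ up to $t_+$, and $v^{\mathrm A}$ afterwards. Define $\tilde w$ likewise, and put
$$V(t)=-\int_0^t\mu*\tilde v,\qquad W(t)=-\int_0^t\mu*\tilde w,\qquad\rho=\eta V(t^\circ).$$
Both $V$ and $W$ are non-negative, and non-decreasing up to $t_+$. Because of the delay, $V=0$ up to $t_-+\frac34$ and $W=0$ up to $t_*+\frac34$. Integration gives
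$$V=(1+o(1))\frac M\alpha\log n\ \text{ on }[t_+/2,\,t^\circ],\qquad W=(1+o(1))\frac M\alpha\,n^{-3}\ \text{ on }[t_+,t^\circ].$$

We claim that
$$\bar g_j=\sigma_jW,\qquad\bar z_j=\eta V-\alpha\sigma_j\int_0^t\mu*W\tag{22}$$
is the solution of (20) with zero history. It suffices to evaluate the three minima.

On $[t_+,t^\circ]$ we have $\bar g_j=(1+o(1))\rho/j$. The second term of $\bar z_j$ vanishes up to $t_*$ and is $O(\rho/n)$ afterwards. Hence $\bar z_j\ge\bar g_j\ge0$ at all times, and $\min(\bar z_j,\bar g_j)=\bar g_j$.

Next, $\min(\bar g_j,w^{\mathrm A})=\tilde w$. Up to $t_*+\frac14$ this holds because $\bar g_j=0$. From then until $t_+$ it holds because $w^{\mathrm A}<0$. After $t_+$ it holds because $|w^{\mathrm A}|\le Kn^{-5}<\bar g_j$. In the same way, $\min(\bar z_j,v^{\mathrm A})=\tilde v$. This proves the claim.

Lemma 1(b) now gives
$$g_j^{\mathrm B}=\bar g_j+O(n^{-40}),\qquad z_j^{\mathrm B}=\bar z_j+O(n^{-35}).\tag{23}$$
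Thus $v^{\mathrm B}$ and $w^{\mathrm B}$ are at least $-Kn^{-35}$ throughout, and at least $\rho/2$ on $[t_+/2,t^\circ]$.

*Stage C.* We have $g_j'\ge-\sigma_j\,\mu*g_j$. For the constant coefficient $\sigma_j$, Lemma 1(a) gives $X(t,s)\le e^{\gamma s}X(t,0)$. By (7) and the condition on the history,
$$g_j(t)\ge X(t,0)\,g_j(0)\big(1-2\sigma_jTe^{\gamma T}\big)>0 .$$
Using (8) and Lemma 1(b), we then get $g_j\le K$ and $|z_j|\le Kn^{-30}$. So the truncation never acts.

On $[t_+/2,t^\circ]$ the inputs exceed both $g_j$ and $z_j$. From $t_+/2+T$ onwards these nodes therefore solve (6) with $f=0$, with $c=\sigma_j$ and $c\ge\eta$ respectively. As $\sigma_jt_+\ge kn^3$, Lemma 1 shows that both are $O(e^{-n})$ after $3t_+/4$.

*Return to $\mathcal B$.* From $t_+-T$ onwards, (21) gives $|z_j^{\mathrm A}|\le Kg_j^{\mathrm A}$. So after $t_+$ the node $z_j^{\mathrm A}$ solves (6) with $c\ge k$ and $f=O(e^{-n})$. It is therefore $O(e^{-n})$ after $t_++n^2$. In particular, $V$ and $W$ are constant up to $O(e^{-n})$ on $[t^\circ-2T,t^\circ]$.

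Divide the state at $t^\circ$ by $\rho$. By (22) and (23), stage B meets the first condition defining $\mathcal B$, with error $o(\Delta_1)$ and parameters
$$\chi'=\frac{\eta n^3(\log n)\,W(t^\circ)}{\rho}=1+o(1),\qquad d'=\frac{\int_0^{t^\circ}\mu*W}{W(t^\circ)}=(1+o(1))n^3 .$$
The nodes $z_j^{\mathrm C}$, $g_j^{\mathrm C}$ and $z_j^{\mathrm A}$ are $o(\Delta_2)$. The nodes $g_j^{\mathrm A}$ equal $(1+o(1))\chi/(j\rho)$. After relabeling, all three conditions hold with room to spare. Property 2 follows from (21). So $\mathcal B$ is regenerating for large $n$, and Lemma 3 applies.

**Theorem 5.** *If $\beta=0$ and $a>a^*(\mu)$, there is an unstable network with profile $\mu$ at every link.*

This completes the proof of Theorem 1.

*Remarks:*

- The instabilities develop in an arbitrarily small neighborhood of the equilibrium. Rate limits and buffer limits that are inactive there do not remove them.
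- Breaking the ties does not restore a uniform margin of stability. Each escaping solution reaches a fixed deviation in finite time, and both that solution and $x^*$ depend continuously on the capacities. So for every $\delta>0$, all capacity vectors close enough to ours admit a $\delta$-perturbation that reaches half of that deviation.
- The threshold $a^*(\mu)$ can be arbitrarily small. If a fraction $p<1/e$ of the traffic has RTT $1/p$ and the rest has RTT $1$, then (5) gives $a^*\le2p\log(1/p)$.

## 6. Conclusions

We characterized the gains for which the max-min RCP fluid model is locally stable on every network with a given RTT profile. The queue term must be absent, and the rate mismatch gain must satisfy the single-link condition for non-oscillatory convergence. For equal RTTs this lowers the admissible gain from $\pi/2$ to $1/e$. With the largest RTT as normalization, $\beta=0$ and $a\le1/e$ give local stability for all topologies and delays. Queues must then be drained by other means, such as setting $C_l$ below the physical capacity [2].

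These are worst-case results. The two-link example needs a large share of cross traffic, and the other examples are far larger than any real network. We have not carried out packet-level simulations. It would be useful to find the smallest unstable network with non-negative queues at commonly used gains. It would also be useful to learn how often near-ties excite these instabilities when flows arrive and depart.
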